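# The Exact Capacity of DistCache: A Sharp Constant, and Optimality among Balanced Allocations for Every Query Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributed cache must absorb skewed query streams without overloading any node. DistCache (Liu et al., 2019) hashes each object to one of $m$ nodes in each of two layers and sends each query to the less loaded copy. It guarantees throughput $(1-\epsilon)\alpha m\widetilde T$ for an unspecified small constant $\alpha$, provided that there are polynomially many objects and none has a rate above half the node throughput $\widetilde T$.

In the same model, with fully random hashing and Poisson queries, we show that the best constant is $\alpha=1.794\ldots$, for any number of objects. We also obtain a sharp threshold for $d$ layers and every rate cap below $(d-1)\widetilde T$. We then remove the cap. For every query distribution, DistCache achieves a $1-\epsilon$ fraction of the throughput of any allocation that keeps $d$ copies of each object, fills the nodes almost evenly, and does not know which objects are popular. Its failure probability is at most a constant times that of the competitor, plus $m^{-\Omega(1)}$. This comparison requires the number of objects to exceed $m$ by a large constant factor.

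## 1 Introduction

Large storage services place caches in front of their servers so that a few popular objects cannot overwhelm a few machines. A small cache suffices if it can serve every query to the hottest objects [2]. At scale this cache consists of many nodes, and its own load has to be balanced.

Liu et al. [1] proposed DistCache for this purpose. It has two layers of $m$ nodes, an independent hash function for each layer, and two-choice routing. Their main theorem states that the system is stationary with high probability at total rate $(1-\epsilon)\alpha m\widetilde T$, if the number of objects is polynomial in $m$ and each object has rate at most $\widetilde T/2$.

This leaves an operator with two questions. How large is $\alpha$? Could a better design, using the same number of copies, serve more of the workload at hand? Results on cuckoo hashing answer the corresponding questions for identical items that fit an integer number of times into a node [5–8, 10]. Query rates, however, are unequal, and a single object may need more than one node.

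We make the following contributions.

- **A sharp constant** (Theorem 1). Under the cap $\widetilde T/2$, two layers support $\alpha=1.794\ldots$ and no more. The number of objects is unrestricted, and the failure probability is $O(m^{-2})$, which is tight. For $d$ layers we prove a sharp threshold for every cap below $(d-1)\widetilde T$.
- **Optimality for every distribution, with no cap** (Theorem 2). With at least $Cm$ objects, no almost evenly filled $d$-copy allocation that is unaware of popularity beats DistCache by more than a factor $1-\epsilon$ in rate. Failure probabilities are compared up to a constant factor and an additive $m^{-\Omega(1)}$.
- **Zipf workloads** (Corollary 1). On these workloads DistCache asymptotically reaches the trivial upper bound for $d$-copy allocations, balanced or not.

## 2 Background and Motivation

### 2.1 The DistCache Guarantee

The analysis in [1] has two parts. An expansion argument shows that the queries can be split among the copies without overloading a node. A stability criterion for shortest-queue routing [3, 4] then shows that the queues are stationary.

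The second part loses nothing, so the capacity is decided by the first. The expansion estimate in [1] needs $2e^2\alpha<1$, that is, $\alpha<0.07$. The authors report that $\alpha$ is near 1 in practice. The trivial upper bound is 2.

### 2.2 From Equal Rates to Arbitrary Rates

**Equal rates.** If each object has rate $\widetilde T/\ell$ for an integer $\ell$, splitting the queries amounts to assigning hyperedges to vertices of capacity $\ell$. The threshold for this problem is known [5–8]. Xu et al. [10] showed that no other distribution of hyperedges has a larger one, using a concavity property of matroid rank functions.

**Arbitrary rates.** The served rate is now not a matroid rank function. There is also a second way to fail: a few very hot objects can collide on a few nodes while the rest of the system is idle.

**Challenge.** We must compare hashing with an arbitrary competitor both on sets containing a constant fraction of the nodes and on sets of constant size. An estimate of the unserved rate with error $o(m)$ says nothing about the latter.

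## 3 The Capacity of Independent Hashing

### 3.1 Key Idea

**Concentrating the workload.** The expected unserved rate is convex in the object rates. Under a cap, it is therefore largest when every active object sits at the cap.

**Lifting the competitor.** Replace each node of a competing allocation by many clones, and let every copy of an object choose a clone independently. We show that this can only reduce the expected unserved rate per node. If the competitor is balanced, the result looks locally like DistCache.

**Transferring small obstructions.** We show that the only significant small obstructions to DistCache are trees of objects. A tree of $j$ objects covers $1+(d-1)j$ nodes whatever its shape. The same objects therefore also cause an overload whenever they share one node, and the competitor cannot make that event less likely by more than a constant factor.

### 3.2 Analysis

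**System model.** Fix $d\ge2$. The set $V$ of $n=dm$ nodes is divided into layers $V_1,\dots,V_d$ of size $m$. Service times are exponential, and we choose units so that $\widetilde T=1$.

There are $k$ objects. Queries to object $i$ form a Poisson process of rate $r_i=p_iR\ge0$, where $R$ is the total rate. After the rates are fixed, each object is hashed to one node in every layer, uniformly and independently. A query joins the shortest of its object's $d$ queues, with ties broken at random. The system is *stationary* if it is positive recurrent. Let $F_{\rm hash}(r)$ be the probability, over the hash functions, that it is not.

**Overflow.** For $S\subseteq V$, let $r(S)$ be the total rate of the objects whose copies all lie in $S$. The *overflow* is

$$D=\max_{S\subseteq V}\bigl(r(S)-|S|\bigr)\ge0 .$$

If $D>0$, the queues grow linearly under every routing policy. If $r(S)\ge|S|$ for a nonempty $S$, the backlog in $S$ dominates a critical M/M/1 queue, and the system is not stationary. The converse is the criterion used in [1].

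**Fact 1** ([3, 4]). *If $r(S)<|S|$ for every nonempty $S$, shortest-queue routing is stationary.*

**Competing allocations.** An *allocation* $\Gamma$ stores each of the $k$ objects on $d$ distinct nodes of $V$, without regard to layers. It is *$\gamma$-balanced* if each node stores at most $(1+\gamma)k/m$ objects. The average is $k/m$.

To express that $\Gamma$ does not know which objects are popular, we assign the rates $r_1,\dots,r_k$ to its objects by a uniformly random permutation. Let $F_\Gamma(r)=\Pr_\Gamma[D>0]$. This lower-bounds the failure probability of $\Gamma$ under any routing policy. Randomized allocations are covered by averaging.

**Goal.** We want the largest $R$ for which $F_{\rm hash}$ is small for all capped rate vectors, and a comparison of $F_{\rm hash}$ with $F_\Gamma$ for each individual rate vector.

**Step 1: the worst capped workload.**

**Lemma 1.** *Let $M$ be an integer. Among rate vectors of any length with entries in $[0,\theta]$ and total at most $M\theta$, the quantity $\mathbb E_{\rm hash}D$ is maximized by $M$ objects of rate $\theta$.*

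The proof is in §A.2. To evaluate this workload we use the following result. Write $Q_j(x)=\Pr[\mathrm{Poisson}(x)\ge j]$.

**Fact 2** (Lelarge [8], Theorems 1 and 2 and the discussion following them). *Let $d\ge2$ and $\ell\ge1$ be integers with $(d,\ell)\ne(2,1)$. Let $\xi$ be the unique positive solution of*

$$\xi\,Q_\ell(\xi)=d\ell\,Q_{\ell+1}(\xi),\tag{1}$$

*and put $c_{d,\ell}=\xi/(d\,Q_\ell(\xi)^{d-1})$. In a uniformly random $d$-uniform hypergraph with $n$ vertices and $\lfloor cn\rfloor$ edges, assign as many edges as possible to incident vertices, at most $\ell$ to each vertex. The number of unassigned edges, divided by $n$, converges in probability to a constant. This constant is zero if $c<c_{d,\ell}$ and positive if $c>c_{d,\ell}$.*

**Step 2: comparison with other allocations.** The next lemma controls large sets of nodes. It is proved in §A.3 by lifting the competitor.

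**Lemma 2.** *For every $\zeta>0$ there are $\gamma,C>0$ such that the following holds. If $m\ge C$, $k\ge Cm$, $R\le n$, $\max_i r_i\le d$, and $\Gamma$ is $\gamma$-balanced, then*

$$\mathbb E_{\rm hash}D\le \mathbb E_\Gamma D+\zeta n .$$

The following lemma controls small sets. It is proved in §A.4 by transferring trees from DistCache to the competitor.

**Lemma 3.** *For every $\epsilon\in(0,1)$ there are $\delta,\gamma,C>0$ such that the following holds. If $k\ge Cm$, $R\le n$, $\max_i r_i\le d$, and $\Gamma$ is $1$-balanced, then*

$$\Pr\nolimits_{\rm hash}\bigl[\exists S:\ 0<|S|\le\delta n,\ r(S)\ge(1+\epsilon)|S|\bigr]\le C\,F_\Gamma(r)+Cm^{-\gamma}.$$

**Step 3: main theorems.** Constants may depend on $d$, $\theta$ and $\epsilon$, but never on $k$, $r$ or $\Gamma$.

**Theorem 1** (Sharp constant). *Let $d\ge2$ and $0<\theta<d-1$, and put $\kappa=(d-1)/\theta-1$. There is a constant $\alpha=\alpha_d(\theta)>0$ such that, for every $\epsilon\in(0,1)$:*

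*(a) If $\max_i r_i\le\theta$ and $R\le(1-\epsilon)\alpha m$, then $F_{\rm hash}(r)=O(m^{-d\kappa})$, for any number of objects.*

*(b) If $\lceil(1+\epsilon)\alpha m/\theta\rceil$ objects each have rate $\theta$, then $D=\Omega(m)$ with probability $1-e^{-\Omega(m)}$.*

*(c) If $\theta=1/\ell$ for an integer $\ell$, then $\alpha=\xi/(\ell\,Q_\ell(\xi)^{d-1})$, with $\xi$ given by (1).*

**Theorem 2** (Optimality for every distribution). *Let $d\ge2$ and $\epsilon\in(0,1)$. There are $C,\gamma>0$ such that for all $m$, all $k\ge Cm$, every $r\in[0,\infty)^k$ and every $\gamma$-balanced allocation $\Gamma$,*

$$F_{\rm hash}\bigl((1-\epsilon)r\bigr)\le C\,F_\Gamma(r)+Cm^{-\gamma}.$$

*Interpretation.* The setting of [1] is $d=2$ and $\theta=1/2$. There $\xi\approx2.688$ and $\alpha=1.794\ldots$, so DistCache can use 89.7% of the combined throughput of both layers in the worst case. The guaranteed utilization $\alpha/d$ is the normalized threshold $c_{d,\ell}/\ell$, tabulated for example in [19]:

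| Rate cap | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|
| $\widetilde T$ | – | 0.9179 | 0.9768 |
| $\widetilde T/2$ | 0.8970 | 0.9882 | 0.9982 |
| $\widetilde T/3$ | 0.9592 | 0.9973 | 0.9998 |

Theorem 2 applies to each workload separately. If some balanced design serves the workload with high probability, even with centrally optimized routing, then DistCache serves a $1-\epsilon$ fraction of it with high probability.

### 3.3 Remarks

- **Failure probability.** The exponent in Theorem 1(a) is tight when $\theta=1/\ell$. Take $\Theta(m)$ objects of that rate. A given $d$-tuple of nodes receives exactly $d\ell$ of them with probability $\Theta(m^{-d\ell(d-1)})$, and two given tuples do so with probability of the order of its square. By inclusion–exclusion over the $m^d$ tuples, some tuple is saturated with probability $\Theta(m^{-d\kappa})$.
- **Range of the cap.** No positive $\alpha$ exists for $\theta>d-1$. Among $\Theta(m)$ objects of rate $\theta$, any fixed number $j$ share some node with high probability, and $j\theta>1+(d-1)j$ for large $j$.
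- **Number of objects.** Theorem 2 needs some lower bound on $k/m$. When $k=m$, the objects can be given disjoint sets of nodes. The regime $k=\Theta(m\log m)$ of [1] satisfies our condition.
- **Balance.** We do not know whether Theorem 2 extends to unbalanced allocations. Only Lemma 2 needs $\gamma$ to be small.
- **Order of choices.** The rates must not depend on the hash values. Otherwise, with enough objects, an adversary could query many objects that share one tuple.

### 3.4 Use Case: Zipf Workloads

No $d$-copy allocation can exceed $R=\min\{n,\,d/\max_i p_i\}$. On Zipf workloads, which are used in the experiments of [1], DistCache approaches this bound.

**Corollary 1.** *Fix $z>0$ and $\epsilon\in(0,1)$, and let $p_i\propto i^{-z}$ for $1\le i\le k$, with $k$ arbitrary. If $R\le(1-\epsilon)\min\{n,d/p_1\}$, then $F_{\rm hash}(r)=O(1/m)$.*

With two layers, the hottest object may thus approach $2\widetilde T$ instead of $\widetilde T/2$, and the total rate may approach $2m\widetilde T$.

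## 4 Related Work

**Orientability.** The thresholds in Fact 2 were found for graphs in [5, 6] and for hypergraphs in [7, 8]. Anantharam and Salez [9] treat real-valued capacities on sparse random graphs, and Delgosha and Anantharam [20] study hypergraphs. We claim no novelty for these equal-rate thresholds. Theorem 1 shows that they govern all capped workloads.

The closest predecessor of Theorem 2 is Theorem 9 of Xu et al. [10]. It covers all distributions of hyperedges, including unbalanced ones, but only equal rates that divide the node throughput. Theorem 2 covers all rate vectors, against balanced competitors.

**Load balancing and flexibility.** Agrawal et al. [16] bound queue lengths and rejection rates under changing request sets, with server speeds that are sufficiently large constants. Aktas et al. [17] evaluate replication designs under random demand. Li et al. [18] prove optimality results for random regular graphs in sparse process flexibility, where the objective is unmet demand. Stability requires that no set of nodes at all be overloaded, which is why we need Lemma 3.

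**Techniques.** Lemma 1 is a majorization argument of the kind in [11], used for weighted balls-into-bins in [12]. Comparing a graph with its lifts is an idea from Ruozzi [13] and Csikvári [14]. The locality of fractional allocation underlies [8, 9, 15], and we include a short proof of the version we need. Splitting the analysis into a flow condition and a queueing criterion follows [1].

## 5 Conclusion

The best constant in the DistCache theorem is $1.794\ldots$, and the theorem's bound on the number of objects is unnecessary. When objects greatly outnumber nodes, no balanced $d$-copy allocation that is unaware of popularity does asymptotically better on any query distribution. Whether uneven memory use can help on some distribution remains open.

## References

[1] Z. Liu, Z. Bai, Z. Liu, X. Li, C. Kim, V. Braverman, X. Jin, I. Stoica. DistCache: Provable load balancing for large-scale storage systems with distributed caching. FAST 2019. arXiv:1901.08200.

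[2] B. Fan, H. Lim, D. Andersen, M. Kaminsky. Small cache, big effect: Provable load balancing for randomly partitioned cluster services. SoCC 2011.

[3] S. Foss, N. Chernova. On the stability of a partially accessible multi-station queue with state-dependent routing. *Queueing Systems* 29, 1998.

[4] R. Foley, D. McDonald. Join the shortest queue: Stability and exact asymptotics. *Ann. Appl. Probab.* 11, 2001.

[5] J. Cain, P. Sanders, N. Wormald. The random graph threshold for $k$-orientability and a fast algorithm for optimal multiple-choice allocation. SODA 2007.

[6] D. Fernholz, V. Ramachandran. The $k$-orientability thresholds for $G_{n,p}$. SODA 2007.

[7] N. Fountoulakis, M. Khosla, K. Panagiotou. The multiple-orientability thresholds for random hypergraphs. arXiv:1309.6772.

[8] M. Lelarge. A new approach to the orientation of random hypergraphs. SODA 2012. arXiv:1201.5335.

[9] V. Anantharam, J. Salez. The densest subgraph problem in sparse random graphs. *Ann. Appl. Probab.* 26, 2016.

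[10] R. Xu, K. Zhou, J. Xu, J. Guo, B. Xian, K. Yang, Y. Cui, T. Yang. Toward optimal time-space tradeoffs for set reconciliation. arXiv:2609.14442.

[11] A. Marshall, F. Proschan. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.* 12, 1965.

[12] P. Berenbrink, T. Friedetzky, Z. Hu, R. Martin. On weighted balls-into-bins games. *Theoret. Comput. Sci.* 409, 2008.

[13] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. NIPS 2012.

[14] P. Csikvári. Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems. *J. Eur. Math. Soc.* 19, 2017.

[15] F. Kuhn, T. Moscibroda, R. Wattenhofer. The price of being near-sighted. SODA 2006.

[16] K. Agrawal, W. Kuszmaul, Z. Wang, J. Zhao. Distributed load balancing in the face of reappearance dependencies. SPAA 2024.

[17] M. Aktas, A. Behrouzi-Far, E. Soljanin, P. Whiting. Evaluating load balancing performance in distributed storage with redundancy. arXiv:1910.05791.

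[18] W. Li, X. Niu, Y. Wei, J. Xu. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

[19] S. Walzer. Peeling close to the orientability threshold: Spatial coupling in hashing-based data structures. arXiv:2001.10500.

[20] P. Delgosha, V. Anantharam. Load balancing in hypergraphs. arXiv:1710.00308.

## Appendix A: Full Analysis

### A.1 Notation and tools

An *instance* on a node set $W$ is a finite collection of objects, each with a rate and a tuple in $W^d$. Tuples may repeat nodes. Adding, deleting or moving an object of rate $a$ changes $D$ by at most $a$.

A *splitting* $x$ gives each object $i$ a probability vector $x_i$ on its $d$ positions. Let $\lambda_v(x)$ be the rate that node $v$ then receives. By the max-flow min-cut theorem,

$$D=\min_x\Psi(x),\qquad \Psi(x)=\sum_v(\lambda_v(x)-1)^+=R-\sum_v\min\{\lambda_v(x),1\}.\tag{2}$$

Under hashing, an object lies inside $S$ with probability

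$$q(S)=\prod_{j=1}^d\frac{|S\cap V_j|}{m}\le\Bigl(\frac{|S|}{n}\Bigr)^d .$$

**Lemma 4** (Concentration). *Suppose the tuples are independent, or the rates are assigned to fixed tuples by a uniformly random permutation. Let $Z$ be a function of the total rates on the tuples that changes by at most $a$ when a rate $a$ moves from one tuple to another. Put $\sigma^2=\sum_i r_i^2$. Then $\mathbb E e^{t(Z-\mathbb EZ)}\le e^{t^2\sigma^2/2}$ for all real $t$. In particular, each tail at distance $y$ from the mean has probability at most $e^{-y^2/(2\sigma^2)}$.*

*Proof.* Expose the locations of the rates in decreasing order of rate. In the independent case, changing the location of $r_i$ changes $Z$ by at most $r_i$. In the permutation case, two choices for that location are coupled by a transposition with a later index $j$, which moves a rate $r_i-r_j\le r_i$. So the $i$th Doob martingale difference is at most $r_i$ in absolute value, and the Azuma–Hoeffding inequality applies. ∎

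**Lemma 5** (Small sets under a cap). *Let $a,\theta,\rho>0$ be constants with $\kappa=(d-1)a/\theta-1>0$. Suppose $\max_i r_i\le\theta$ and $R\le\rho n$. Put $A=e(e\rho/a)^{a/\theta}$, and let $\delta\in(0,1]$ satisfy $A\delta^\kappa\le1/2$. Under hashing, with probability $1-O(m^{-d\kappa})$, every nonempty $S$ with $q(S)\le\delta^d$ has $r(S)<a|S|$. This includes every nonempty $S$ with $|S|\le\delta n$.*

*Proof.* Sets with fewer than $d$ nodes contain no object. Let $|S|=s\ge d$ and $u=\min\{\delta,s/n\}$, so that $q(S)\le u^d\le u^{d-1}s/n$. The Chernoff bound for independent summands in $[0,\theta]$ gives

$$\Pr[r(S)\ge as]\le\Bigl(\frac{eRq(S)}{as}\Bigr)^{as/\theta}\le\Bigl(\frac{e\rho u^{d-1}}{a}\Bigr)^{as/\theta}.$$

There are at most $(en/s)^s\le(e/u)^s$ sets of size $s$. The total failure probability is therefore at most

$$\sum_{s\ge d}(Au^\kappa)^s\le\sum_{s\ge d}\bigl(A(s/n)^\kappa\bigr)^d\,2^{d-s}=O(m^{-d\kappa}).\qquad∎$$

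A law $\nu$ on $W^d$ is *even* if every node has expected multiplicity $d/|W|$ in a tuple drawn from $\nu$. It is *$\beta$-spread* if, given all other coordinates, each coordinate takes any given value with probability at most $\beta$. The hashing law $\mu_0$ is even and $1/m$-spread.

Let $(c_a)$ be finitely many nonnegative *densities*, indexed by rates $a\in(0,d]$. The *Poisson instance* with law $\nu$ has $\mathrm{Poisson}(c_a|W|)$ objects of rate $a$, independently for each $a$, with independent tuples drawn from $\nu$. Write $\varphi(\nu)=\mathbb ED/|W|$ for this instance.

**Lemma 6** (Locality). *For all $\zeta,B>0$ there is $\beta>0$ with the following property. If $\sum_a c_a\le B$, and $\nu,\nu'$ are even $\beta$-spread laws, possibly on different node sets, then $|\varphi(\nu)-\varphi(\nu')|\le\zeta$.*

*Proof.* We first approximate $D$ by a local computation. Give splittings the inner product $\sum_i r_i\,x_i\cdot x_i'$. A subgradient $g$ of $\Psi$ at $x$ has entry $g_{i,p}=1$ if the node in position $p$ of object $i$ has $\lambda_v(x)>1$, and $g_{i,p}=0$ otherwise. Thus $\|g\|^2\le dR$.

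Fix an integer $\tau\ge1$. Start from the uniform splitting $x^0$, and let $x_i^{s+1}$ be the Euclidean projection of $x_i^s-\tau^{-1/2}g_i^s$ onto the simplex. For a minimizer $x^*$ we have $\|x^0-x^*\|^2\le R$ and

$$\|x^{s+1}-x^*\|^2\le\|x^s-x^*\|^2-2\tau^{-1/2}\bigl(\Psi(x^s)-D\bigr)+dR/\tau .$$

Put $Y_v=\tau^{-1}\sum_{s<\tau}\min\{\lambda_v(x^s),1\}\in[0,1]$. Summing over $s<\tau$ and using (2) gives

$$0\le R-D-\sum_vY_v\le dR/\sqrt\tau .\tag{3}$$

The value $Y_v$ depends only on the objects that contain a node at distance less than $\tau$ from $v$. It is unchanged by renaming nodes or reordering positions within a tuple.

Next we compare this neighborhood with a tree. Grow a labeled hypertree to depth $\tau$ from a root labeled $v$. At a vertex labeled $u$, generate a Poisson process of triples $(a,e,p)$ with $e_p=u$, of intensity $c_a|W|\nu(e)$. Each triple gives an object of rate $a$ with $d-1$ new children, labeled by the other entries of $e$.

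By evenness, each vertex generates $\mathrm{Poisson}(dc_a)$ objects of rate $a$, whatever its label. So the law of the unlabeled tree, with its rates, does not depend on $\nu$ or $v$. Its number of vertices has second moment at most some $C_1=C_1(d,B,\tau)$. Given the unlabeled tree, reveal the labels one at a time. Each equals a given earlier label with probability at most $\beta$. Hence some label repeats with probability at most $C_1\beta$.

Now explore the actual instance from $v$ in breadth-first order. At a node $u$, the unrevealed objects can be obtained by thinning the tree's process at $u$. One discards only triples whose tuple contains an already explored node or contains $u$ more than once. Both kinds produce a repeated label. If no label repeats, the actual neighborhood therefore equals the tree.

It follows that $\mathbb EY_v$ is within $C_1\beta$ of a number that depends only on $d$, $\tau$ and the densities. Also $\mathbb ER/|W|=\sum_a ac_a\le dB$. By (3),

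$$|\varphi(\nu)-\varphi(\nu')|\le 2d^2B/\sqrt\tau+2C_1\beta .$$

Choose $\tau$ large and then $\beta$ small. ∎

### A.2 The worst capped workload (Lemma 1 and Theorem 1)

*Proof of Lemma 1.* Pad with zero rates so that $k\ge M$. For fixed hash values, $D$ is a maximum of nondecreasing affine functions of $r$. Hence $\mathbb E_{\rm hash}D$ is convex and nondecreasing in $r$, and it is symmetric in the coordinates. Its maximum over $\{r\in[0,\theta]^k:\sum_i r_i\le M\theta\}$ is attained at a vertex. Every vertex has at most $M$ entries equal to $\theta$, and all other entries zero. ∎

*Proof of Theorem 1.* **The constant.** Hash $\lfloor cn\rfloor$ objects of rate $\theta$. Replacing their number by a $\mathrm{Poisson}(cn)$ variable changes $\mathbb ED$ by $O(\sqrt n)$. By Lemma 6, the values $\mathbb ED/n$ form a Cauchy sequence as $m\to\infty$. Call the limit $f(c)$.

The function $f$ is nondecreasing, and $f(c)\ge\theta c-1$. For small $c$, Lemma 5 applies with $a=\delta=1$ and $\rho=\theta c$, and gives $f(c)=0$. Define

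$$c^*=\sup\{c:f(c)=0\}\in(0,1/\theta],\qquad \alpha=d\theta c^* .$$

**Part (a).** We have $R\le(1-\epsilon)\theta c^*n\le n$. Lemma 5, with $a=\rho=1$, gives a constant $\delta$ such that with probability $1-O(m^{-d\kappa})$ every nonempty $S$ with $q(S)\le\delta^d$ has $r(S)<|S|$.

For the remaining sets, add $t=\lfloor\epsilon c^*n/2\rfloor$ independently hashed dummy objects of rate $\theta$. The total rate is now at most $(1-\epsilon/2)\theta c^*n$. By Lemma 1 and the definition of $c^*$, the enlarged instance has expected overflow $o(n)$, uniformly in $k$ and $r$. Averaging over the dummy objects and applying Jensen's inequality shows that

$$D^+=\max_S\bigl(r(S)+t\theta q(S)-|S|\bigr)$$

satisfies $\mathbb ED^+=o(n)$. Since $\sum_i r_i^2\le\theta n$, Lemma 4 gives $D^+<t\theta\delta^d$ with probability $1-e^{-\Omega(m)}$. On this event every $S$ with $q(S)>\delta^d$ has $r(S)<|S|$. Fact 1 now gives stationarity.

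**Part (b).** There are $\lceil(1+\epsilon)c^*n\rceil$ objects, and $f((1+\epsilon)c^*)>0$. So $\mathbb ED=\Omega(n)$, and Lemma 4 gives the claim.

**Part (c).** The uniform law on tuples of $d$ distinct nodes is even and $O(1/n)$-spread. By Lemma 6 it yields the same limit $f$. A sample of $\lfloor cn\rfloor$ such tuples can be coupled with the hypergraph of Fact 2 by redrawing repeated edges, of which there are $O(1)$ in expectation. By integrality of flows, $\ell D$ is the number of unassigned edges. Thus $c^*=c_{d,\ell}$, and $\alpha=dc_{d,\ell}/\ell$. ∎

### A.3 Large sets (Lemma 2)

For a law $\nu$ on $V^d$, define a law $\nu^{(N)}$ on $(V\times\mathbb Z_N)^d$ as follows. Draw $e$ from $\nu$, draw $z$ uniformly from $\mathbb Z_N^d$, and take the tuple $((e_p,z_p))_{p\le d}$. This law is $1/N$-spread. It is even if $\nu$ is even.

**Lemma 7** (Lifting). *For every law $\nu$, all densities and all $N$, we have $\varphi(\nu^{(N)})\le\varphi(\nu)$.*

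*Proof.* We first show that for any collections of objects $G,X,X'$,

$$D(G+X)+D(G+X')\le D(G+X+X')+D(G).\tag{4}$$

Let $S$ and $S'$ attain the two maxima on the left. Evaluate the first term on the right at $S\cup S'$ and the second at $S\cap S'$. The cardinality terms agree. An object of $G$ is counted at least as often on the right as on the left. Every object of $X$ inside $S$, and every object of $X'$ inside $S'$, lies inside $S\cup S'$. This proves (4). By induction, adding several objects together increases $D$ by at least the sum of the increases from adding each alone.

A *batch* of rate $a$ is obtained by drawing $(e,z)$ as above and taking the $N$ objects of rate $a$ with tuples

$$((e_p,z_p+s))_{p\le d},\qquad s\in\mathbb Z_N .$$

Each member of a batch has law $\nu^{(N)}$. For $t\in[0,1]$, let $G_t$ contain, independently for each $a$, $\mathrm{Poisson}(tc_an)$ batches and $\mathrm{Poisson}((1-t)c_anN)$ single objects with law $\nu^{(N)}$.

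Write $\Delta_t(X)=D(G_t+X)-D(G_t)$. Let $X_a$ be an independent batch of rate $a$, and $o_a$ an independent single object of rate $a$. Differentiating in the Poisson means gives

$$\frac{d}{dt}\mathbb ED(G_t)=\sum_a c_an\,\mathbb E\bigl[\Delta_t(X_a)-N\Delta_t(o_a)\bigr]\ge0,$$

where the inequality follows from (4). At $t=0$ we have $\mathbb ED(G_0)=nN\varphi(\nu^{(N)})$.

The tuples $e$ underlying the batches of $G_1$ form a Poisson instance $G$ with law $\nu$. Take an optimal splitting of $G$ and use it for every member of the corresponding batch. Each node $(v,y)$ then receives exactly the load of $v$, because for each position $p$ exactly one shift $s$ has $z_p+s=y$. By (2), $D(G_1)\le N\,D(G)$. Hence $\mathbb ED(G_1)\le nN\varphi(\nu)$. ∎

*Proof of Lemma 2.* Let $\mu$ be the law of the tuple obtained by choosing an object of $\Gamma$ uniformly and listing its nodes in random order.

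**Step 1: rounding.** Fix a small $\omega\in(0,1)$. Write $r_i=\hat r_i+u_i$, where $\hat r_i$ is a multiple of $\omega$ and $0\le u_i<\omega$, and put $U=\sum_i u_i$. The *rounded workload* consists of the positive $\hat r_i$ together with $\lfloor U/\omega\rfloor$ new objects of rate $\omega$. Let $c_an$ be its number of objects of rate $a$. Then $\sum_a c_a\le1/\omega$ and $\sum_a ac_a\le1$, and there are at most $d/\omega$ distinct rates.

We claim that

$$|\mathbb E_{\rm hash}D-n\varphi(\mu_0)|\quad\text{and}\quad|\mathbb E_\Gamma D-n\varphi(\mu)|\quad\text{are at most}\quad 4n\sqrt\omega+O_\omega\bigl(\sqrt n+n^2/k\bigr).\tag{5}$$

Let $\nu$ be $\mu_0$ or $\mu$, as appropriate. For fixed $S$, the load $u(S)$ of the remainders has mean $U\nu(S^d)$, and $\sum_i u_i^2\le\omega n$. Apply Lemma 4 to the rates $u_i$. The maximal inequality for $2^{n+1}$ sub-Gaussian variables gives

$$\mathbb E\max_S|u(S)-U\nu(S^d)|\le\sqrt{2\omega n\ln 2^{n+1}}\le2n\sqrt\omega .$$

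Give the new objects independent tuples from $\nu$. The same bound holds for their load, whose mean differs from $U\nu(S^d)$ by less than $\omega$. Replacing the remainders by the new objects therefore changes $\mathbb ED$ by at most $4n\sqrt\omega+\omega$.

Under $\Gamma$, the at most $n/\omega$ positive rates $\hat r_i$ sit on objects sampled without replacement. This sample can be coupled with an independent one with at most $(n/\omega)^2/k$ expected disagreements, each costing at most $d$. Finally, making the counts Poisson costs at most $\sum_a a\sqrt{c_an}=O_\omega(\sqrt n)$. This proves (5).

**Step 2: making the law even.** Every coordinate of $\mu$ has the same marginal $\pi$, and $\pi(v)\le(1+\gamma)/n$. So $\pi$ is within total variation distance $\gamma$ of the uniform law. Apply a maximal coupling with the uniform law to each coordinate. The resulting law $\mu'$ is even, and a tuple is altered with probability at most $d\gamma$. Hence

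$$\varphi(\mu')\le\varphi(\mu)+d\gamma .$$

**Step 3: lifting.** Both $\mu_0$ and $\mu'^{(m)}$ are even and $1/m$-spread. If $m$ is large in terms of $\omega$ and $\zeta$, Lemmas 6 and 7 give

$$\varphi(\mu_0)\le\varphi(\mu'^{(m)})+\zeta/2\le\varphi(\mu')+\zeta/2\le\varphi(\mu)+d\gamma+\zeta/2 .$$

Combine this with (5). Choosing $\omega$ and $\gamma$ small, and then $C$ large, proves the lemma. ∎

### A.4 Small sets (Lemma 3)

Set

$$\epsilon_0=\epsilon/4,\qquad \eta=\epsilon_0/2,\qquad j_0=\lceil1/\epsilon_0\rceil,\qquad L=\lceil3dj_0/\epsilon_0\rceil .$$

Take $C\ge4L$. We may assume that $m$ is large, by increasing $C$.

Call an index $i$ *tiny* if $r_i\le\eta$, *heavy* if $r_i>(d-1)(1+\epsilon_0)$, and *medium* otherwise. Let $H$ be the number of heavy indices. The number $K$ of non-tiny indices is at most $dm/\eta$.

A nonempty set $I$ of at most $L$ non-tiny indices is *overweight* if

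$$\sum_{i\in I}r_i>1+(d-1)|I| .$$

This property depends only on the rates. Define

$$\Lambda=\sum_{I\text{ overweight}}m^{1-|I|}.$$

**Step 1: the competitor fails with probability $\Omega(\min\{\Lambda,1\})$.** Under $\Gamma$, let $E_I$ be the event that the objects receiving the rates in $I$ have a common node. They then cover at most $1+(d-1)|I|$ nodes. If $I$ is overweight, $E_I$ therefore implies $D>0$. Let $Z$ count the overweight sets $I$ for which $E_I$ occurs.

Let $j=|I|$, and let $\deg v$ be the number of objects stored at $v$. A set of objects has at most $d$ common nodes, and the average degree is $k/m\ge2L$. By convexity,

$$\Pr[E_I]\ge\frac{\frac1d\sum_v\binom{\deg v}{j}}{\binom kj}\ge\frac{m\binom{k/m}{j}}{\binom kj}\ge2^{-j}m^{1-j}.$$

So $\mathbb EZ\ge2^{-L}\Lambda$.

Given the locations of at most $2L$ rates, the next rate lands on an object meeting a specified $d$-set with probability at most $(2dk/m)/(k-2L)\le4d/m$. This gives two bounds.

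- If $I$ and $I'$ are disjoint, expose one member of each first. Then $\Pr[E_I\cap E_{I'}]\le(4d/m)^{|I|+|I'|-2}$.
- If they intersect, expose a common member first. All other members must meet it, so $\Pr[E_I\cap E_{I'}]\le(4d/m)^{|I|-1+|I'\setminus I|}$.

For fixed $I$, the sum of $(4d/m)^{|I'\setminus I|}$ over overweight $I'$ is at most $2^L\sum_{t\le L}(4dK/m)^t=O(1)$. Hence $\mathbb EZ^2=O(\Lambda^2+\Lambda)$. By the Cauchy–Schwarz inequality, there is a constant $c>0$ with

$$F_\Gamma(r)\ge\Pr[Z>0]\ge c\Lambda/(1+\Lambda).$$

If $F_\Gamma(r)\ge c/2$, the lemma holds trivially. So we may assume that

$$\Lambda<1\qquad\text{and}\qquad\Lambda\le2F_\Gamma(r)/c .\tag{6}$$

Any $j_0$ heavy indices form an overweight set. Thus $\binom H{j_0}m^{1-j_0}<1$, which implies

$$H/m\le j_0\,m^{-1/j_0}.\tag{7}$$

**Step 2: a small overloaded set contains many heavy objects.** From now on we work under hashing. Apply Lemma 5 to the tiny objects with $a=\epsilon_0$, and to the medium objects with $a=1+2\epsilon_0$. In both cases $\kappa>0$. So there is a constant $\delta>0$ such that, with probability $1-O(m^{-\Omega(1)})$, every nonempty $S$ with $|S|\le\delta n$ has

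- tiny load below $\epsilon_0|S|$, and
- medium load below $(1+2\epsilon_0)|S|$.

Assume this event, and suppose that such a set has $r(S)\ge(1+\epsilon)|S|$. Its non-tiny load exceeds $(1+3\epsilon_0)|S|$. The same then holds for some connected component of the hypergraph formed on $S$ by the non-tiny objects inside it. Replace $S$ by that component. Put $s=|S|$, and let $I$ be the set of non-tiny objects inside $S$.

The objects of $I$ connect and cover $S$, and their total rate exceeds $s$. The heavy ones have total rate above $\epsilon_0s$, so there are more than $\epsilon_0s/d$ of them. Some subfamily of $I$ with at most $s-1$ objects already connects and covers $S$.

**Step 3: counting the possibilities.** Two objects share a node with probability at most $d/m$. By a union bound over spanning trees, a fixed set of $j$ objects is connected with probability at most

$$j^j(d/m)^{j-1}.\tag{8}$$

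*Case 1: $s>L$.* Add $b=\lceil\epsilon_0s/d\rceil$ heavy objects to the connecting subfamily. This gives a connected set of $j\le2s$ non-tiny objects, at least $b$ of them heavy. There are at most $2^jH^bK^{j-b}/j!$ such index sets. By (8), the expected number that are connected is at most $mB^j(H/m)^b$, where $B=2ed^2/\eta$. By (7) and the choice of $L$, this case has probability at most

$$\sum_{s>L}2s\,m\Bigl(B^2\bigl(j_0m^{-1/j_0}\bigr)^{\epsilon_0/d}\Bigr)^s=O(m^{-2}).$$

*Case 2: $s\le L$ and $s=1+(d-1)|I|$.* Here $I$ is overweight and connected. By (8) and (6), this case has probability $O(\Lambda)=O(F_\Gamma(r))$.

*Case 3: $s\le L$ and $s\le(d-1)|I|$.* There is a set of $j\le L+1$ non-tiny objects, including a heavy one, that covers at most $(d-1)j$ nodes. Indeed, take $I$ itself if $|I|\le s+1$, and otherwise take any $s+1$ members of $I$ including a heavy one.

For a fixed set of $j$ objects, this requires at least $j$ of their $dj$ hash values to repeat an earlier value. That has probability at most $2^{dj}(j/m)^j$. There are at most $HK^{j-1}$ index sets to consider. Summing over $j\le L+1$ and using (7), this case has probability $O(H/m)=O(m^{-1/j_0})$.

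A connected set $I$ covers at most $1+(d-1)|I|$ nodes, so the three cases are exhaustive. Adding their probabilities to the exceptional probability of Step 2 proves Lemma 3. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* By increasing $C$, we may assume that $m$ is large and that $F_\Gamma(r)<1/2$. Then $R\le n$ and $\max_i r_i\le d$, since otherwise $D>0$ for every permutation. In particular $\sum_i r_i^2\le dn$. Lemma 4 gives

$$\tfrac12\le\Pr\nolimits_\Gamma[D=0]\le\exp\bigl(-(\mathbb E_\Gamma D)^2/(2dn)\bigr),$$

so $\mathbb E_\Gamma D\le\sqrt{2dn}$.

Take $\delta$ from Lemma 3, and apply Lemma 2 with $\zeta=\epsilon\delta/4$. Let $\gamma\le1$ be small enough, and $C$ large enough, for both lemmas. For large $m$ we get $\mathbb E_{\rm hash}D\le\epsilon\delta n/2$. By Lemma 4, $D<\epsilon\delta n$ with probability $1-e^{-\Omega(m)}$. On this event every set with more than $\delta n$ nodes has $r(S)<(1+\epsilon)|S|$.

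Lemma 3 gives the same inequality for all smaller nonempty sets, except with probability $CF_\Gamma(r)+Cm^{-\gamma}$. When both conclusions hold, $(1-\epsilon)r(S)<|S|$ for every nonempty $S$. Fact 1 completes the proof. ∎

*Proof of Corollary 1.* We have $r_i\le(1-\epsilon)d\,i^{-z}$, so only $O(1)$ objects have rate above $\epsilon/4$. With probability $1-O(1/m)$ their tuples are disjoint, and they then contribute at most $(1-\epsilon)|S|$ to any $r(S)$.

Apply Lemma 5 to the other objects, with $a=\epsilon$ and $\theta=\epsilon/4$. It gives a constant $\delta>0$ such that, with probability $1-O(1/m)$, they contribute less than $\epsilon|S|$ to every nonempty $S$ with $|S|\le\delta n$.

For every fixed $\omega>0$ we have $\sum_i r_i^2\le O_\omega(1)+\omega n$. Hence $\sum_i r_i^2=o(n)$, uniformly in $k$. Also $\mathbb E\,r(S)=Rq(S)\le(1-\epsilon)|S|$. For $|S|>\delta n$ and large $m$, Lemma 4 gives

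$$\Pr[r(S)\ge|S|]\le\exp\Bigl(-\frac{\epsilon^2\delta^2n^2}{2\sum_i r_i^2}\Bigr)\le4^{-n}.$$

A union bound over the at most $2^n$ such sets, followed by Fact 1, completes the proof. ∎
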